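\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}

\title{Gibbs conditioning without mixing:\\
A finite de Finetti theorem for lattice systems,\\
with a sharp $n^{2/3}$ threshold in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite-valued spin system on $n$ sites of a $d$-dimensional
lattice, with a bounded finite-range interaction. Condition it on the exact
value of an integer-valued finite-range statistic, such as the particle number
or the Ising energy, whose density stays away from the boundary of its range.
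We show that the law of a cube of $k$ sites is then within $O(k^3/n^2)$, in
relative entropy, of a mixture of Gibbs distributions, mixed over the
conjugate parameter and the boundary condition. The bound holds on average
over a grid of cubes, and for every cube if the system is translation
invariant. No decay of correlations is assumed, so critical points and phase
coexistence are covered. In two dimensions the resulting range $k=o(n^{2/3})$
cannot be enlarged: for the Ising model with plus boundary conditions, at any
subcritical temperature and a suitable magnetisation, the law of every square
with $k\gg n^{2/3}$ sites is asymptotically singular to all such mixtures.
The upper bound rests on a Gibbs conditioning principle for independent,
non-identically distributed blocks under an exact constraint.
\end{abstract}

\section{Conditioning and exchangeability in statistical mechanics}

A basic principle of statistical mechanics is that a small part of a large
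isolated system has a Gibbs distribution. De Finetti's theorem is the case
with no interaction, in which the conserved quantity is the empirical
measure. There it is known what `small' means: on a finite alphabet, any
$k=o(n)$ out of $n$ variables will do. This paper asks what it means for
interacting systems, when phase transitions are allowed.

We first recall the relevant earlier work. In Section~\ref{s:main} we prove
a finite de Finetti theorem for bounded finite-range interactions and
non-extreme constraints, which covers typical cubes of $k=o(n^{2/3})$ sites.
In Section~\ref{s:ising} we show that the exponent $2/3$ is optimal in the
plane. We write $D(P\|M)=\sum_xP(x)\log[P(x)/M(x)]$ for relative entropy, in
nats.

\smallskip\noindent
{\bf Exchangeability. }
In 1980, Diaconis and Freedman~\cite{DF80} showed that $k$ out of $n$
exchangeable variables on a finite alphabet are within $O(k/n)$, in total
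variation, of a mixture of independent and identically distributed (i.i.d.)
sequences. Information-theoretic proofs of relative entropy bounds were given
from 2021 onwards by Gavalakis and Kontoyiannis~\cite{GK21,GK22} and by Berta
et al.~\cite{BGK}. The optimal order in relative entropy is $k^2/n^2$ for
$k\leq n/2$. It follows from Stam's 1978 sampling inequality~\cite{Stam}; see
the review~\cite{GJK}. Both optimal bounds come from comparing sampling with
and without replacement, and so they rely on permutation symmetry.

\smallskip\noindent
{\bf Gibbs conditioning. }
In 1984, Csisz\'ar~\cite{Cs84} derived conditional limit theorems from the
superadditivity of relative entropy with respect to a product measure. Markov
constraints were treated in 1987 by Csisz\'ar et al.~\cite{CCC}, and a finite
de Finetti theorem for stationary Markov exchangeable sequences is due to
Zaman~\cite{Zaman}. Growing blocks of conditioned i.i.d.\ variables were
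studied by Diaconis and Freedman~\cite{DF88}, who deduced finite de Finetti
theorems for exponential families, and by Dembo and Zeitouni~\cite{DZ}.

Our starting point is the 2022 proof of Gavalakis and
Kontoyiannis~\cite{GK22}. They cut the sequence into $n/k$ independent blocks
and regard de Finetti's theorem as Gibbs conditioning of those blocks on a set
with empty interior. Their bound vanishes only if $k$ grows at most
logarithmically. We show that this point of view extends to interacting
systems, and that there it leads to the right exponent.

\smallskip\noindent
{\bf Equivalence of ensembles. }
The infinite-volume analogue of de Finetti's theorem says that canonical and
microcanonical states are mixtures of Gibbs states. It was established in the
1970s by Georgii~\cite{Georgii} and by Aizenman et al.~\cite{AGL}, and in 1991
Deuschel et al.~\cite{DSZ} gave a large deviations treatment. These results
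allow phase transitions but give no rates.

The rates that we know of require mixing, or regularity of the free energy.
The local limit approach goes back to Dobrushin and Tirozzi~\cite{DT} in 1977.
Cancrini and Martinelli~\cite{CM} obtained sharp bounds for local observables
under a mixing condition, and Cancrini and Olla~\cite{CO} derived the $1/n$
correction away from phase transitions. For quantum systems, which include
classical ones, Brand\~ao and Cramer~\cite{BC} reached blocks of about
$n^{1/(d+1)}$ sites under exponential decay of correlations, and
Tasaki~\cite{Tasaki} reached $n^{1/2-\epsilon}$ sites at high temperature.
These works compare with a single Gibbs state. Since we do not assume that
there is only one, we compare with mixtures, as in~\cite{Georgii,AGL}.

\smallskip\noindent
{\bf Droplets. }
In 2003, Biskup, Chayes and Koteck\'y~\cite{BCK} analysed the planar Ising
model with a magnetisation deficit of order $n^{2/3}$, the scale at which a
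droplet of the opposite phase first appears. Their large deviations estimate
is the main external input to our converse.

\section{A finite de Finetti theorem for lattice systems}
\label{s:main}

Fix a finite alphabet $A$, integers $d,w,r\geq1$, a number $J\geq0$, the
window $W=\{0,\ldots,w\}^d$, and a function $\tau:A^W\to\ZZ^r$. For $L>2w$,
let $V=(\ZZ/L\ZZ)^d$ and $n=L^d$. For $x\in A^V$ and $\theta\in\RL^r$ define,
\[
T(x)=\sum_{v\in V}\tau(x_{v+W}),\qquad
Q(x)\propto\exp\Big\{\sum_{v\in V}\phi_v(x_{v+W})\Big\},\qquad
Q_\theta(x)\propto Q(x)e^{\theta\cdot T(x)},
\]
where the functions $\phi_v:A^W\to[-J,J]$ are arbitrary. Since they may depend
on $v$, the measure $Q$ can also describe a box with free or fixed boundary
conditions. Let $\mathcal C$ be the closed convex hull of the densities
$T(x)/n$, over all $L$ and $x$.

We call a law $P$ on $A^V$ {\em $(Q,T)$-exchangeable} if $P(x)/Q(x)$ is a
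function of $T(x)$. Equivalently, $P$ is a mixture of the conditioned laws
$Q(\cdot|T=t)$. When $Q$ is uniform and $T$ counts the occurrences of each
letter, this is ordinary exchangeability. The same $T$ with an interacting $Q$
gives the canonical lattice gas. When $Q$ is uniform and $T$ is the Ising or
Potts energy, we get the microcanonical ensemble on an exact energy level.
Letting $T$ count all patterns in $A^W$ gives a $d$-dimensional form of Markov
exchangeability.

For a cube $\Lambda\subset V$, let $\partial\Lambda$ be the set of sites
outside $\Lambda$ within sup-distance $w$ of it, and write $P_{\bar\Lambda}$
for the marginal of $P$ on $\bar\Lambda=\Lambda\cup\partial\Lambda$. The
$Q_\theta$-law of $X_\Lambda$ given all other sites depends only on
$\omega=X_{\partial\Lambda}$. We denote this {\em Gibbs distribution} by
$Q_\theta(\cdot|\omega)$. A probability measure $\mu$ on
$\RL^r\times A^{\partial\Lambda}$ defines the mixture,
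\[
M_{\mu,\Lambda}(x_\Lambda,\omega)
=\int Q_\theta(x_\Lambda|\omega)\,\mu(d\theta\times\{\omega\}),
\]
which is a law on $A^{\bar\Lambda}$. In the case of ordinary exchangeability,
its marginal on $\Lambda$ is a mixture of i.i.d.\ laws.

\begin{theorem}[Finite de Finetti theorem for lattice systems]
\label{t:main}
Let $K$ be a compact subset of the relative interior of $\mathcal C$. There is
a constant $C$, depending only on $A,d,w,\tau,J$ and $K$, with the following
property. If $P$ is $(Q,T)$-exchangeable with $P(T/n\in K)=1$, and
$\Lambda_1,\ldots,\Lambda_\ell$ are disjoint cubes of $k$ sites each, then
there are mixing measures $\mu_i$, supported on $\{|\theta|\leq C\}$, such that,
\begin{equation}\label{e:sum}
\sum_{i=1}^\ell D(P_{\bar\Lambda_i}\|M_{\mu_i,\Lambda_i})
\leq C\,\frac{k^2}{n}.
\end{equation}
If in addition $Q$ is translation invariant, then for every cube $\Lambda$ of
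$k$ sites there is such a measure $\mu$ with,
\begin{equation}\label{e:one}
D(P_{\bar\Lambda}\|M_{\mu,\Lambda})\leq 2^dC\,\frac{k^3}{n^2}.
\end{equation}
\end{theorem}

\noindent
We make four comments on the statement.
\begin{enumerate}
\item
The torus contains a grid of $\lfloor L/k^{1/d}\rfloor^d\geq2^{-d}n/k$
disjoint cubes. So, for any $Q$, (\ref{e:sum}) shows that the bound
in~(\ref{e:one}) holds on average over this grid. If $Q$ is translation
invariant then so is $P$, and (\ref{e:one}) follows by translating the best
cube. In particular, for fixed $k$ the total variation error is $O(1/n)$,
whether or not there is a phase transition.
\item
For $d=2$ the exponents are optimal: if $O(k^a/n^b)$ is a valid general bound
for the grid average, then $b\leq2$ and $a\geq3b/2$. The second inequality
follows from Theorem~\ref{t:ising} below. For the first, let $P$ be uniform on
binary configurations with $n/2$ ones. Two given sites differ with probability
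$\frac12+\frac1{2(n-1)}$, against at most $\frac12$ under a mixture of i.i.d.\
laws. By Pinsker's inequality the error is at least $1/(2n^2)$ whenever
$k\geq2$.
\item
Suppose $\phi_v=\phi$ for all $v$ and $L$. Then any weak limit of laws $P$ as
in the theorem, with $K$ fixed, is a mixture of infinite-volume Gibbs measures
for the potentials $\phi+\theta\cdot\tau$. To see this, use~(\ref{e:one}) with
centred cubes, $k\to\infty$ and $k=o(n^{2/3})$, and take a subsequential limit
of the joint law of $(\theta,X)$ under the mixture. The local Gibbs equations
are continuous in $\theta$ and pass to the limit. This recovers a
representation of the kind found in~\cite{Georgii,AGL,DSZ}.
\item
For letter counts, the condition on $K$ says that all letter frequencies are
bounded away from zero. For an energy, it excludes the two extreme energy
densities. We prove nothing at the boundary of $\mathcal C$, and hard
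constraints ($J=\infty$) are not covered.
\end{enumerate}

\noindent
{\sc Heuristic outline of the proof of~(\ref{e:sum}). }

{\em Step 1}: Fill the space around the cubes with order $n$ small boxes,
which act as a reservoir, and condition on thin corridors between all these
pieces. Under every $Q_\theta$ the pieces become independent, though not
identically distributed.

{\em Step 2}: Conditioning on $T=t$ gives the same law for every $\theta$. We
may therefore choose $\theta$, as a function of $t$ and the corridors, so that
$t$ is the mean of $T$.

{\em Step 3}: The contribution of a cube to $T$ may be far from Gaussian,
with several peaks at distances of order $k$. Even so, the cubes should bring
$T$ within $O(k)$ of its mean at little cost. The reservoir then absorbs the
remainder, at a Gaussian cost of $O(k^2/n)$ in log-probability.

{\em Step 4}: By superadditivity of relative entropy, this cost is paid only
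once and is shared among all the cubes.

\medskip
Taken literally, this outline loses an additive $\log n$, the price of hitting
a single lattice point. We remove it by a random halving of the blocks when
$k\gtrsim\sqrt n$, and by a second-order Fourier expansion when
$k\lesssim\sqrt n$.

\subsection{Conditioning independent blocks}

For a bounded random vector $Y$ in $\ZZ^r$, write $\bar Y=Y-\E Y$, let
$\Sigma_Y$ be its covariance matrix, and set,
\[
\varphi_Y(\xi)=\E e^{\ii\xi\cdot\bar Y},\qquad
g_Y(\xi)=1-|\varphi_Y(\xi)|^2,\qquad
s_Y(\xi)=\xi^\top\Sigma_Y\xi .
\]
The {\em width} of $Y$ is the Euclidean diameter of its support. For
$\kappa\geq1$, we say $Y$ is {\em $\kappa$-regular} if its width is at most
$\kappa$ and $g_Y(\xi)\geq|\xi|^2/\kappa$ on $\Pi=[-\pi,\pi]^r$.

Throughout this subsection, $U_1,\ldots,U_\ell,R_1,\ldots,R_N$ are independent
random vectors in $\ZZ^r$, with $\ell\geq0$ and $N\geq1$. The $R_j$ are
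$\kappa$-regular. The $U_i$ have width at most $k$, where $k\geq\kappa$, and
are otherwise arbitrary. Let $U=\sum_iU_i$, $R=\sum_jR_j$, $S=U+R$,
$\Sigma=\Sigma_S$ and $s=s_S$. All constants are positive and depend only on
$r$ and $\kappa$, and $c,C$ may change from line to line.

\begin{proposition}\label{p:cond}
There is $c_0$ such that, if $k\leq c_0N$ and $\E S\in\ZZ^r$, then
$\Pp(S=\E S)>0$ and,
\[
\sum_{i=1}^\ell D(p_i\|q_i)\leq C\,\frac{k^2}{N},
\]
where $q_i$ is the law of $U_i$ and $p_i$ is its law given $S=\E S$.
\end{proposition}

We begin with some elementary facts. Let $Y$ be one of the $\ell+N$ summands
and $Y'$ an independent copy. Then,
\begin{equation}\label{e:g}
g_Y(\xi)=\E\big[1-\cos(\xi\cdot(Y-Y'))\big]
=\tfrac12\E\big|e^{\ii\xi\cdot(Y-Y')}-1\big|^2 .
\end{equation}
Let $G$ be the sum of $g_Y$ over all the summands. By~(\ref{e:g}) and
Minkowski's inequality, $\sqrt G$ is even and subadditive. Also
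$|\varphi_Y|\leq e^{-g_Y/2}$ and $g_Y\leq s_Y$, so regularity gives,
\begin{equation}\label{e:low}
G(\xi)\geq N|\xi|^2/\kappa\ \text{ on }\Pi,\qquad
s(\xi)\geq N|\xi|^2/\kappa\ \text{ on }\RL^r.
\end{equation}
Now let $|\xi|\leq1/k$, so that $s_Y\leq k^2|\xi|^2\leq1$. Since
$1-\cos y\geq y^2/3$ on $[-1,1]$,
\begin{equation}\label{e:near}
g_Y\geq\tfrac23s_Y,\qquad|\varphi_Y|\leq e^{-s_Y/3}.
\end{equation}
Taylor's theorem gives $|\varphi_Y-e^{-s_Y/2}|\leq k|\xi|s_Y$. Replacing one
factor at a time, we find that any sum $Z$ of distinct summands satisfies,
\begin{equation}\label{e:gauss}
|\varphi_Z-e^{-s_Z/2}|\leq2k|\xi|\,s_Z\,e^{-s_Z/3},\qquad|\xi|\leq1/k.
\end{equation}

The first lemma controls the remaining frequencies, where the $U_i$ need not
contribute any decay. The use of subadditivity here is in the spirit of
Hal\'asz~\cite{Halasz}.

\begin{lemma}\label{l:int}
Let $a=\max\{N,k^2\}$. For every $y\geq0$,
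\[
\int_{\Pi\cap\{|\xi|\geq y\}}e^{-G(\xi)/4}\,d\xi
\leq C(a/N)^{r/2}e^{-cNy^2}\det(\Sigma+a\Id)^{-1/2}.
\]
In particular,
$\max_z\Pp(S=z)\leq C(a/N)^{r/2}\det(\Sigma+a\Id)^{-1/2}$.
\end{lemma}

\begin{proof}
Divide $\Pi$ into equal closed cubes with diameter between $a^{-1/2}/2$ and
$a^{-1/2}$. Let $B$ be one of them, and let $\xi_B$ minimise $G$ on $B$. For
$\xi\in B$, the vector $\eta=\xi-\xi_B$ has $|\eta|\leq a^{-1/2}\leq1/k$. By
subadditivity and~(\ref{e:near}),
\[
4G(\xi)\geq\big(\sqrt{G(\xi)}+\sqrt{G(\xi_B)}\big)^2\geq G(\eta)
\geq\tfrac23\big[\eta^\top(\Sigma+a\Id)\eta-1\big].
\]
Hence $\int_Be^{-G/8}\leq C\det(\Sigma+a\Id)^{-1/2}$. By~(\ref{e:low}), the
other factor $e^{-G/8}$ is at most $e^{-cNy^2}e^{-cN|\xi|^2}$ when
$|\xi|\geq y$. Since $a\geq N$, comparison with a Gaussian integral gives
$\sum_B\max_Be^{-cN|\xi|^2}\leq C(a/N)^{r/2}$. This proves the first claim.
The second follows by Fourier inversion, as $|\varphi_S|\leq e^{-G/2}$.
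\end{proof}

The next two lemmas are local limit estimates of a standard kind. We include
the proofs because we need constants that are uniform over the summands.

\begin{lemma}\label{l:llt}
There is $\epsilon\in(0,1]$ such that, if $k\leq\epsilon\sqrt N$, then
$\Pp(S=z)\geq c(\det\Sigma)^{-1/2}$ for all $z\in\ZZ^r$ with
$|z-\E S|\leq\sqrt r$.
\end{lemma}

\begin{proof}
With $y=z-\E S$, we compare
$(2\pi)^r\Pp(S=z)=\int_\Pi\varphi_Se^{-\ii\xi\cdot y}d\xi$ to,
\[
\int_{\RL^r}e^{-s/2}e^{-\ii\xi\cdot y}d\xi
=\frac{(2\pi)^{r/2}e^{-y^\top\Sigma^{-1}y/2}}{\sqrt{\det\Sigma}}
\geq\frac{e^{-r\kappa/2}}{\sqrt{\det\Sigma}}.
\]
By~(\ref{e:gauss}) and the bound $|\xi|\leq\sqrt{\kappa s/N}$, the
contributions of $\{|\xi|\leq1/k\}$ to the two integrals differ by at most
$CkN^{-1/2}(\det\Sigma)^{-1/2}$. By Lemma~\ref{l:int} and~(\ref{e:low}), the
rest of each integral has modulus at most $Ce^{-cN/k^2}(\det\Sigma)^{-1/2}$.
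For small $\epsilon$ these errors total less than half of the displayed lower
bound.
\end{proof}

\begin{lemma}\label{l:res}
There are $c_1$ and $N_0$ such that, if $N\geq N_0$, $z\in\ZZ^r$ and
$|z-\E R|\leq c_1N$, then,
\[
\Pp(R=z)\geq cN^{-r/2}e^{-C|z-\E R|^2/N}.
\]
\end{lemma}

\begin{proof}
For $|\lambda|\leq1$, let $\Pp_\lambda$ be the law tilted by
$e^{\lambda\cdot R}$. The tilted law of each $R_j$ has density at least
$e^{-\kappa}$ with respect to the original one. By~(\ref{e:g}) it is
$\kappa'$-regular, with $\kappa'=\kappa e^{2\kappa}$. The Hessian of
$\Psi(\lambda)=\log\E e^{\lambda\cdot\bar R}$ is the tilted covariance of $R$,
so (\ref{e:low}) gives $\Psi(\lambda)\geq N|\lambda|^2/(2\kappa')$ on the unit
ball.

Put $y=z-\E R$ and $c_1=1/(4\kappa')$. The function
$\Psi(\lambda)-\lambda\cdot y$ vanishes at $0$ and is positive for
$2\kappa'|y|/N<|\lambda|\leq1$. So it has a minimiser with
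$|\lambda|\leq2\kappa'|y|/N\leq1/2$, at which the tilted mean of $R$ is $z$.
Then,
\[
\Pp(R=z)=e^{\Psi(\lambda)-\lambda\cdot y}\,\Pp_\lambda(R=z)
\geq e^{-2\kappa'|y|^2/N}\,\Pp_\lambda(R=z).
\]
For large $N$, Lemma~\ref{l:llt} with $\ell=0$ and $k=\kappa'$ gives
$\Pp_\lambda(R=z)\geq cN^{-r/2}$.
\end{proof}

We now make the first half of Step 3 precise.

\begin{lemma}\label{l:ball}
There is $C_1$ such that
$\Pp(|\bar U|\leq C_1k)\geq ck^r\det(\Sigma+k^2\Id)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\rho=\det(\Sigma_U+k^2\Id)^{-1/2}$, which is at least
$\det(\Sigma+k^2\Id)^{-1/2}$. Let $R'$ and $R''$ each be a sum of
$\lceil k^2/\epsilon^2\rceil$ independent copies of $R_1$, with $U,R',R''$
independent. Their covariance matrices lie between $ck^2\Id$ and $Ck^2\Id$.
By Lemma~\ref{l:int},
\[
\max_z\Pp(U+R'=z)\leq C\rho,\qquad\max_z\Pp(R'+R''=z)\leq Ck^{-r}.
\]
Let $z$ be a lattice point nearest to $\E(U+R'+R'')$, and let $\Omega$ be the
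event that $U+R'+R''=z$. Lemma~\ref{l:llt} gives $\Pp(\Omega)\geq c\rho$.
Conditioning on $R''$ and using Chebyshev's inequality,
$\Pp(\Omega,|\bar R''|>bk)\leq C\rho/b^2$, and the same holds for $R'$. So for
a large constant $b$,
\[
\tfrac12c\rho\leq\Pp\big(\Omega,\,|\bar U|\leq2bk+\sqrt r\big)
\leq Ck^{-r}\,\Pp\big(|\bar U|\leq2bk+\sqrt r\big),
\]
where the last step is by conditioning on $U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cond}]
Let $f=\Pp(S=\E S)$, and abbreviate $\varphi_{U_i},g_{U_i},s_{U_i}$ to
$\varphi_i,g_i,s_i$.

{\em Case 1: $k>\epsilon\sqrt N$.} Take $c_0$ small enough that
$1\leq k\leq c_0N$ implies $N\geq N_0$ and $C_1k\leq c_1N$. Since
$f=\Pp(\bar R=-\bar U)$, Lemmas~\ref{l:res} and~\ref{l:ball} give,
\begin{equation}\label{e:f}
f\geq c(k^2/N)^{r/2}e^{-Ck^2/N}\det(\Sigma+k^2\Id)^{-1/2}.
\end{equation}
For $\mathcal I\subset\{1,\ldots,\ell\}$, let $p_{\mathcal I}$ and
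$q_{\mathcal I}$ be the conditioned and unconditioned laws of
$(U_i)_{i\in\mathcal I}$. Their ratio is at most
$f^{-1}\max_z\Pp(R+\sum_{i\notin\mathcal I}U_i=z)$. As $q_{\mathcal I}$ is a
product measure, superadditivity and Fourier inversion give,
\[
\sum_{i\in\mathcal I}D(p_i\|q_i)\leq D(p_{\mathcal I}\|q_{\mathcal I})
\leq\log\Big(\frac1f\int_\Pi|\varphi_R|
\prod_{i\notin\mathcal I}|\varphi_i|\,d\xi\Big).
\]
Average this over a uniformly random subset $\mathcal I$. By Jensen's
inequality and the bound $(1+|\varphi_i|)/2\leq1-g_i/4\leq e^{-g_i/4}$,
\[
\frac12\sum_{i=1}^\ell D(p_i\|q_i)
\leq\log\Big(\frac1f\int_\Pi e^{-G/4}d\xi\Big)\leq C+C\frac{k^2}N .
\]
The last step uses (\ref{e:f}) and Lemma~\ref{l:int}, in which
$k^2\leq a\leq k^2/\epsilon^2$; the determinants cancel. Since
$k^2/N>\epsilon^2$, this is the claimed bound.

{\em Case 2: $k\leq\epsilon\sqrt N$.} Now $f\geq c(\det\Sigma)^{-1/2}$ by
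Lemma~\ref{l:llt}. Let $\psi_i=p_i(U_i)/q_i(U_i)$ and
$\Phi_i=\varphi_{S-U_i}$. By Fourier inversion,
$(2\pi)^rf\psi_i=\int_\Pi\Phi_ie^{\ii\xi\cdot\bar U_i}d\xi$. Subtract the
expectation of each side, and also the integral over $\{|\xi|\leq1/k\}$ of the
odd function $e^{-(s-s_i)/2}\,\ii\xi\cdot\bar U_i$, which is zero. We obtain
$(2\pi)^rf(\psi_i-1)=\int_\Pi F_i\,d\xi$, where,
\[
F_i=\begin{cases}
\Phi_i\big[e^{\ii\xi\cdot\bar U_i}-\varphi_i-\ii\xi\cdot\bar U_i\big]
+\big[\Phi_i-e^{-(s-s_i)/2}\big]\,\ii\xi\cdot\bar U_i,&|\xi|\leq1/k,\\[2pt]
\Phi_i\big[e^{\ii\xi\cdot\bar U_i}-\varphi_i\big],&|\xi|>1/k.
\end{cases}
\]
For $|\xi|\leq1/k$, the first bracket is the centred version of
$e^{\ii\xi\cdot\bar U_i}-1-\ii\xi\cdot\bar U_i$, which has modulus at most
$k|\xi|\,|\xi\cdot\bar U_i|$. So the bracket has $L^2(\Pp)$ norm at most
$k|\xi|\sqrt{s_i}$. With (\ref{e:near}), (\ref{e:gauss}) and $s_i\leq1$, this
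gives,
\[
\|F_i\|_2\leq Ck|\xi|(1+s)e^{-s/3}\sqrt{s_i}.
\]
For $|\xi|>1/k$ we have
$\|F_i\|_2=|\Phi_i|\sqrt{g_i}\leq2e^{-G/2}\sqrt{g_i}$. Since $\sum_is_i\leq s$
and $\sum_ig_i\leq G$, Minkowski's integral inequality yields,
\begin{align*}
f\Big(\sum_i\|\psi_i-1\|_2^2\Big)^{1/2}
&\leq C\int_{\RL^r}k|\xi|\sqrt s\,(1+s)e^{-s/3}d\xi
+C\int_{\Pi\cap\{|\xi|>1/k\}}e^{-G/4}d\xi\\
&\leq C\Big(\frac k{\sqrt N}+e^{-cN/k^2}\Big)(\det\Sigma)^{-1/2},
\end{align*}
by~(\ref{e:low}) and Lemma~\ref{l:int}. Hence
$\sum_i\|\psi_i-1\|_2^2\leq Ck^2/N$. The result follows because
$D(p_i\|q_i)\leq\|\psi_i-1\|_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Constants now depend on $A,d,w,\tau,J$ and $K$. We first normalise the
statistic. Let $\mathcal G$ be the set of values of $T(x')-T(x)$ when $x$ and
$x'$ differ at a single site $v$. Such a difference involves only the letters
in $v+\{-w,\ldots,w\}^d$, so $\mathcal G$ is finite, symmetric, and the same
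for all $L>2w$. Let $\Gamma\subset\ZZ^r$ be the group it generates, and fix
$a_0\in A$. Any two configurations are linked by single-site changes.
Therefore all differences of values of $T$ lie in $\Gamma$, and the affine
hull of $\mathcal C$ is $\tau(a_0,\ldots,a_0)+\operatorname{span}\Gamma$.

If $\Gamma=\{0\}$, then $P=Q$, and $\theta=0$ gives zero error. Otherwise,
compose $\tau$ with a linear map $\RL^r\to\RL^{r'}$ that takes $\Gamma$
bijectively onto $\ZZ^{r'}$. This preserves the level sets of $T$, the family
$\{Q_\theta\}$ up to a linear change of parameter, and the hypothesis on $K$.
So we may assume that $\Gamma=\ZZ^r$ and that $K$ lies in the interior of
$\mathcal C$. The values of $\tau$ need no longer be integer vectors, but
differences of values of $T$ are, and this is all we use.

The following lemma supplies the parameter in Step 2.

\begin{lemma}\label{l:tilt}
There are $\delta\in(0,1/2)$, $L_0$ and $C_2$ with the following property. If
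$L\geq L_0$, $F\subset V$, $|F|\leq\delta n$, $\omega\in A^F$ and $t\in nK$,
then there is $\theta$ with $|\theta|\leq C_2$ and
$\E_{Q_\theta}(T|X_F=\omega)=t$.
\end{lemma}

\begin{proof}
Let $h(e)=\max_{y\in\mathcal C}e\cdot y$. There is $\eta>0$ such that
$e\cdot y\leq h(e)-3\eta$ for all $y\in K$ and all unit vectors $e$. Fix $e$.
By the definition of $\mathcal C$, there is a periodic configuration on
$\ZZ^d$ on which $e\cdot\tau$ has spatial mean at least $h(e)-\eta$. By
averaging, one of its translates $x'$ satisfies,
\[
\sum_{v\in\{1,\ldots,L\}^d}e\cdot\tau(x'_{v+W})\geq n(h(e)-\eta).
\]
Restrict $x'$ to $\{1,\ldots,L\}^d$, regard it as a configuration on $V$, and
overwrite it by $\omega$ on $F$. This alters at most $dwn/L+|W|\delta n$ terms
of the sum. So if $\delta$ is small and $L_0$ is large, independently of $e$,
the resulting configuration $x$ has $e\cdot(T(x)-t)\geq\eta n$. Its
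$Q$-probability given $X_F=\omega$ is at least $e^{-2Jn}|A|^{-n}$. Taking
$e=\theta/|\theta|$, we get,
\[
\log\E_Q\big(e^{\theta\cdot(T-t)}\big|X_F=\omega\big)
\geq n\big(\eta|\theta|-2J-\log|A|\big).
\]
The left side vanishes at $\theta=0$, so it has a global minimiser with
$|\theta|\leq(2J+\log|A|)/\eta$. Its gradient vanishes there, which is the
claim.
\end{proof}

\noindent
{\em Two reductions.} Let $c_2$ be a small constant, to be chosen last. Suppose
first that $k\geq c_2n$. Take $\theta=0$, and give the boundary condition its
law under $P$. As $Q(x_\Lambda|\omega)\geq e^{-Ck}$, the sum in~(\ref{e:sum})
is at most $Ck\ell\leq Cn\leq Cc_2^{-2}k^2/n$. So assume $k<c_2n$. This also
makes $L$ as large as we wish.

Fix an integer $b\geq3w+1$ with $dw/b\leq\delta/3$, and put
$\delta'=\frac\delta3(1+2w+2b)^{-d}$. Call two sets {\em separated} if their
sup-distance exceeds $w$. By a volume count, each $\Lambda_i$ is separated
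from all but at most $(3+2w)^d$ of the others. Greedy colouring thus divides
the cubes into boundedly many classes of pairwise separated cubes. If
$c_2\leq\delta'$, each class divides into boundedly many groups of at most
$\delta'n/k$ cubes. It suffices to prove~(\ref{e:sum}) for one group. So we
assume that the $\Lambda_i$ are pairwise separated and that
$\ell k\leq\delta'n$.

\smallskip\noindent
{\em The reservoir.} We create independent pieces by conditioning on a
separating set, as Dobrushin and Tirozzi~\cite{DT} did for local limit
theorems. For $u\in\{0,\ldots,\lfloor L/b\rfloor-1\}^d$, consider the cell
$bu+\{1,\ldots,b\}^d$ and its core $bu+\{1,\ldots,b-w\}^d$. Discard every cell
that fails to be separated from some $\Lambda_i$, and let $B_1,\ldots,B_N$ be
the cores of the remaining cells.

At most $dbn/L$ sites lie in no cell, at most $dwn/b$ lie in a cell but not in
its core, and at most $\ell k(1+2w+2b)^d$ lie in discarded cells. Each of these
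numbers is at most $\delta n/3$. Hence $N\geq n/(2b^d)$, and the set $F$ of
sites outside all the $\Lambda_i$ and $B_j$ has $|F|\leq\delta n$. The pieces
$\Lambda_i$, $B_j$ are pairwise separated, so no window meets two of them, and
$\partial\Lambda_i\subset F$.

Fix a value $(\omega,t)$ of $(X_F,T)$ with positive $P$-probability, and let
$\theta=\theta(\omega,t)$ be given by Lemma~\ref{l:tilt}. Under
$\Pp=Q_\theta(\cdot|X_F=\omega)$ the pieces are independent, and
$X_{\Lambda_i}$ has law $Q_\theta(\cdot|\omega_{\partial\Lambda_i})$. Let $x^0$
equal $\omega$ on $F$ and $a_0$ elsewhere. Let $U_i$ be the change in $T$ when
$x^0$ is overwritten by $X$ on $\Lambda_i$, and define $R_j$ in the same way
for $B_j$. These are independent random vectors in $\ZZ^r$, and,
\[
S=\sum_iU_i+\sum_jR_j=T-T(x^0),\qquad\E S=t-T(x^0)\in\ZZ^r.
\]

Next we check that the $R_j$ are regular. Their widths are bounded. A core has
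side at least $2w+1$, so every $\gamma\in\mathcal G$ is a difference of two
values of $R_j$. Since $|\theta|\leq C_2$, every configuration on a core has
probability bounded below by a positive constant. By~(\ref{e:g}),
\[
g_{R_j}(\xi)\geq c\max_{\gamma\in\mathcal G}|e^{\ii\xi\cdot\gamma}-1|^2
\geq c'\max_{1\leq m\leq r}|e^{\ii\xi_m}-1|^2\geq c''|\xi|^2,
\qquad\xi\in\Pi.
\]
The middle inequality holds because each coordinate vector is a fixed finite
sum of elements of $\mathcal G$, and $|e^{\ii\xi\cdot\gamma}-1|$ is
subadditive in $\gamma$. Thus all the $R_j$ are $\kappa$-regular for a
constant $\kappa$. The $U_i$ have width at most $C_3k$ for a constant
$C_3\geq\kappa$, and $C_3k\leq c_0N$ if $c_2$ is small.

\smallskip\noindent
{\em Conclusion.} The ratio $P/Q_\theta$ is a function of $T$, so,
\[
P^{\omega,t}:=P(\cdot|X_F=\omega,T=t)=\Pp(\cdot|S=\E S).
\]
The density of $P^{\omega,t}_{\Lambda_i}$ with respect to
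$Q_\theta(\cdot|\omega_{\partial\Lambda_i})$ is a function of $U_i$, so the
relative entropy between these two laws equals $D(p_i\|q_i)$.
Proposition~\ref{p:cond} gives,
\[
\sum_{i=1}^\ell D\big(P^{\omega,t}_{\Lambda_i}\,\big\|\,
Q_{\theta(\omega,t)}(\cdot|\omega_{\partial\Lambda_i})\big)\leq C\frac{k^2}n,
\]
uniformly in $(\omega,t)$. Appending the fixed letters
$\omega_{\partial\Lambda_i}$ to both arguments leaves the $i$th term
unchanged. Let $\mu_i$ be the law of $(\theta(X_F,T),X_{\partial\Lambda_i})$
under $P$. Averaging over $(\omega,t)$ and using the joint convexity of
relative entropy gives~(\ref{e:sum}). As explained in the first comment above,
(\ref{e:one}) follows.
\hfill$\Box$

\section{Sharpness of the exponent in the planar Ising model}
\label{s:ising}

Let $A=\{-1,+1\}$, identify $V$ with $\{1,\ldots,L\}^2\subset\ZZ^2$, and let,
\[
Q(x)\propto\exp\Big\{\beta\sum_{v\sim v'}x_vx_{v'}\Big\},\qquad
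T(x)=\sum_{v\in V}x_v.
\]
The first sum is over the edges of $\ZZ^2$ that meet $V$, and all spins outside
$V$ equal $+1$. This fits the setting of Section~\ref{s:main}, with $w=1$,
$\mathcal C=[-1,1]$, and $\theta$ the external field. We take $\beta$ above the
critical value $\beta_c$, so that the spontaneous magnetisation $m^*$ lies in
$(0,1)$.

\begin{theorem}[Failure beyond $n^{2/3}$]\label{t:ising}
Let $\beta>\beta_c$ and $u>0$. Let $t_L$ be possible values of $T$ with
$t_L=m^*n-(u+o(1))n^{2/3}$, and let $P=Q(\cdot|T=t_L)$. Let
$\Lambda=\Lambda_L\subset\{1,\ldots,L\}^2$ be any squares whose volumes $k$
satisfy $k/n^{2/3}\to\infty$. Then there are events $E_L$ determined by
$X_\Lambda$, and $c=c(\beta,u)>0$, such that $P(E_L)\to1$ and, for large $L$,
\[
\sup_{\theta\in\RL}\,\max_\omega\,Q_\theta(E_L|\omega)\leq e^{-ck/n^{2/3}}.
\]
Consequently,
$\inf_\mu D(P_{\bar\Lambda}\|M_{\mu,\Lambda})
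\geq(c-o(1))\,k/n^{2/3}\to\infty$.
\end{theorem}

Theorem~\ref{t:main} applies to the same laws $P$, because $t_L/n\to m^*<1$.
For them, the best possible error, averaged over a grid of squares, therefore
tends to zero if $k/n^{2/3}\to0$ and to infinity if $k/n^{2/3}\to\infty$.

Informally, the deficit puts the system in a supersaturated plus phase, with
an effective field of order $-n^{-1/3}$. Two things happen once
$k\gg n^{2/3}$. The field becomes detectable from the spins in $\Lambda$. It
also becomes strong enough that a true Gibbs distribution on $\Lambda$ would
leave the plus phase, whatever the boundary condition. The event $E_L$ will say
that the field is negative while the magnetisation is positive.

\subsection{Proof}

We use two published estimates, both valid for all $\beta>\beta_c$. The first
is \cite[Theorem~1.1]{BCK}. There are $a_1,a_2>0$, depending on $\beta$, such
that for possible values $t=m^*n-yn^{2/3}$ of $T$,
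\begin{equation}\label{e:bck}
Q(T=t)=e^{-n^{1/3}(I(y)+o(1))},\qquad
I(y)=\min_{0\leq\lambda\leq1}
\big\{a_1\sqrt{\lambda y}+a_2(1-\lambda)^2y^2\big\},
\end{equation}
uniformly for $y$ in compact subsets of $(0,\infty)$. It is stated
in~\cite{BCK} along every sequence for which $y$ has a positive finite limit,
which is equivalent. From the formula, $I(u)>0$ and,
\begin{equation}\label{e:growth}
I(y)\geq\sqrt{y/u}\;I(u),\qquad y\geq u.
\end{equation}
The second is the surface-order large deviations bound of
Schonmann~\cite{Sch} and Chayes et al.~\cite{CCS}. With
$T_\Lambda=\sum_{v\in\Lambda}X_v$, there is $a_3>0$ such that, for large $k$,
\begin{equation}\label{e:surf}
Q(T_\Lambda<m^*k/2)\leq e^{-a_3\sqrt k}.
\end{equation}
This is proved there for the infinite-volume plus state. It holds for $Q$
because $Q$ stochastically dominates that state and the event is decreasing.

We detect the field by conditioning on one sublattice, as in Besag's coding
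method~\cite{Besag}. Let $V_0$ be the set of even sites of $V$, so that
$n/3\leq|V_0|\leq n$, and let $\mathcal O$ be the $\sigma$-algebra of the odd
spins. For $v\in V_0$ put $H_v=\beta\sum_{v'\sim v}X_{v'}$. Under $Q_\theta$,
given $\mathcal O$, the even spins are independent with means
$\tanh(H_v+\theta)$. For $|\theta|\leq1$ the variables $(X_v+1)/2$ are then
$\kappa$-regular, with $\kappa$ depending only on $\beta$. For $B\subset V_0$
let,
\[
Z_B=\sum_{v\in B}(X_v-\tanh H_v),
\]
and write $Z=Z_{V_0}$ and $Y=T-Z=\E_Q(T|\mathcal O)$.

\begin{lemma}\label{l:field}
There are $0<\delta<1<b$, depending only on $\beta$ and $u$, such that,
\[
P\big(-bn^{2/3}\leq Z\leq-\delta n^{2/3}\big)\to1.
\]
\end{lemma}

\begin{proof}
Hoeffding's inequality gives $Q(|Z|>bn^{2/3})\leq2e^{-b^2n^{1/3}/2}$. Choose
$b>1$ with $b^2/2>I(u)$. Then $P(|Z|>bn^{2/3})\to0$ by~(\ref{e:bck}).

Under $P$, the event $\{-\delta n^{2/3}<Z\leq bn^{2/3}\}$ coincides with,
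\[
\Omega=\{t_L-bn^{2/3}\leq Y<t_L+\delta n^{2/3}\}\in\mathcal O.
\]
We show that on $\Omega$ the magnetisation can be lowered more cheaply than
(\ref{e:bck}) allows. Let $t'$ be the largest integer with the parity of $n$
that does not exceed $\min\{Y,t_L-\delta n^{2/3}\}$. On $\Omega$ we have
$|t'-Y|\leq2\delta n^{2/3}+2$, so Lemma~\ref{l:res} gives,
\[
Q(T=t'|\mathcal O)\geq e^{-n^{1/3}(C\delta^2+o(1))},
\]
uniformly on $\Omega$, with $C$ depending only on $\beta$. Integrating over
$\Omega$, and then using (\ref{e:bck}) and~(\ref{e:growth}),
\begin{align*}
Q(\Omega)\,e^{-n^{1/3}(C\delta^2+o(1))}
&\leq Q\big(t_L-bn^{2/3}-2\leq T\leq t_L-\delta n^{2/3}\big)\\
&\leq\exp\big\{-n^{1/3}\big(\sqrt{1+\delta/u}\;I(u)+o(1)\big)\big\}.
\end{align*}
For small $\delta$ we have $\sqrt{1+\delta/u}\,I(u)-C\delta^2>I(u)$. Hence
$P(\Omega)\leq Q(\Omega)/Q(T=t_L)\to0$.
\end{proof}

We may assume that $k\leq n/4$. Indeed, we can replace $\Lambda$ by a subsquare
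of side $\lfloor\sqrt k/2\rfloor$, on which $Q_\theta(\cdot|\omega)$ induces a
mixture of Gibbs distributions with the same $\theta$.

Let $B$ be the set of even sites of $\Lambda$ whose four neighbours are in
$\Lambda$. For large $L$, $k/4\leq|B|\leq k$. Put
$\sigma=\cosh^{-2}(4\beta+1)$, so that the derivative of
$\theta\mapsto\tanh(H_v+\theta)$ lies in $[\sigma,1]$ for $|\theta|\leq1$.
Define,
\[
\alpha=\frac{\sigma\delta}{12}\,n^{-1/3},\qquad
E_L=\{Z_B\leq-2\alpha k\}\cap\{T_\Lambda\geq m^*k/2\}.
\]
The event $E_L$ is determined by $X_\Lambda$. Note that $\alpha\to0$ and
$\alpha^2k\to\infty$.

\begin{lemma}\label{l:can}
$P(E_L)\to1$.
\end{lemma}

\begin{proof}
By (\ref{e:bck}) and~(\ref{e:surf}),
$P(T_\Lambda<m^*k/2)\leq e^{Cn^{1/3}-a_3\sqrt k}\to0$.

Now fix odd spins for which $-bn^{2/3}\leq t_L-Y\leq-\delta n^{2/3}$. By
Lemma~\ref{l:field}, this holds with $P$-probability tending to one. The
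function $\theta\mapsto\E_{Q_\theta}(T|\mathcal O)$ equals $Y$ at zero, and its
derivative on $[-1,1]$ lies between $\sigma n/3$ and $n$. So for large $L$ it
equals $t_L$ at some $\theta\in[-1,-\delta n^{-1/3}]$. For this $\theta$ we
have $\E_{Q_\theta}(Z_B|\mathcal O)\leq\sigma\theta|B|\leq-3\alpha k$, and
Hoeffding's inequality gives,
\[
Q_\theta(Z_B>-2\alpha k\,|\,\mathcal O)\leq e^{-\alpha^2k/2}.
\]
The law $P(\cdot|\mathcal O)$ is $Q_\theta(\cdot|\mathcal O)$ conditioned on
$T=t_L$. This conditioning multiplies the probability of any event determined
by $X_B$ by at most,
\[
\frac{\max_zQ_\theta\big(\sum_{v\in V_0\setminus B}X_v=z\,\big|\,
\mathcal O\big)}{Q_\theta(T=t_L\,|\,\mathcal O)}.
\]
Since $|V_0\setminus B|\geq n/12$, the numerator is at most $Cn^{-1/2}$ by
Lemma~\ref{l:int}. The denominator is at least $cn^{-1/2}$ by
Lemma~\ref{l:llt}. Hence $P(Z_B>-2\alpha k)\to0$.
\end{proof}

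\begin{lemma}\label{l:grand}
For large $L$, $Q_\theta(E_L|\omega)\leq e^{-\alpha^2k/2}$ for every
$\theta\in\RL$ and every boundary condition $\omega$.
\end{lemma}

\begin{proof}
Suppose $\theta\geq-\alpha$. Given the odd spins in $\Lambda$, the terms of
$Z_B$ are independent and each has mean at least $-\alpha$. By Hoeffding's
inequality, $Z_B\leq-2\alpha k$ has probability at most $e^{-\alpha^2k/2}$.

Suppose instead that $\theta<-\alpha$. Reversing all spins in $\Lambda$ is an
injective map. It preserves the interaction inside $\Lambda$, and changes the
contribution of each of the $4\sqrt k$ boundary edges by $2\beta$ in absolute
value. So it multiplies the probability of any configuration with
$T_\Lambda\geq m^*k/2$ by at least $\exp\{\alpha m^*k-8\beta\sqrt k\}$.
Therefore,
\[
Q_\theta(T_\Lambda\geq m^*k/2\,|\,\omega)
\leq\exp\{8\beta\sqrt k-\alpha m^*k\}.
\]
As $\alpha\sqrt k\to\infty$ and $\alpha\to0$, this is at most
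$e^{-\alpha^2k/2}$ for large $L$.
\end{proof}

Lemmas~\ref{l:can} and~\ref{l:grand} give the first two assertions of
Theorem~\ref{t:ising}. The last follows from the data processing bound
$D(P_{\bar\Lambda}\|M)\geq P(E_L)\log[1/M(E_L)]-\log2$, applied to
$M=M_{\mu,\Lambda}$.
\hfill$\Box$

\medskip
Theorem~\ref{t:ising} concerns $d=2$ only. We do not know whether the range
$k=o(n^{2/3})$ can be enlarged for all translation-invariant systems in
dimensions $d\geq3$.

\end{document}
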